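# Almost linear mistake bounds for private online prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the mistake bound of jointly private online prediction depends on the Littlestone dimension $d$. Running the Standard Optimal Algorithm on a random subsample gives $d/\delta$ expected mistakes. Published general bounds that are polylogarithmic in $1/\delta$ are at least quadratic in $d$, and the one that is also independent of the horizon $T$ is doubly exponential. We show that the optimal exponent of $d$ is nevertheless one. For every $\alpha>0$, every class of Littlestone dimension $d\ge1$ has an $(\epsilon,\delta)$-jointly private predictor that makes at most $d^{1+\alpha}(\epsilon^{-1}\log(1/\delta))^{C_\alpha}$ mistakes, with probability one, on every realisable stream of any length. On a finite domain $\mathcal X$, a second predictor makes $O(d\epsilon^{-2}\log(T|\mathcal X|)\log T\log(1/\delta))$ expected mistakes.

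## 1 Introduction

On a stream labelled by a class $\mathcal H$ of Littlestone dimension $d$, the Standard Optimal Algorithm (SOA) errs at most $d$ times, however long the stream is [Lit88]. Randomisation saves at most a factor of two.

**Private online prediction.** Joint differential privacy asks that each example be hidden from the predictions made in all other rounds [KMMNS23]. Sanyal [San26] recently showed that a mistake bound independent of the horizon survives this requirement. His algorithm runs two private predictors side by side. One makes $2^{2^{O(d^2)}}\epsilon^{-2}\log^2(2/(\epsilon\delta))$ mistakes with high probability. The other is the Name and Shame SOA of [DSS24], which trains on each example with probability $\delta$ and makes at most $d/\delta$ mistakes in expectation.

The first predictor is good in $\delta$ and the second is good in $d$. Even when dependence on $T$ is allowed, the best published general bound for small $\delta$ is quadratic in $d$ [KMMNS23].

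> **Question.** Is there a trade-off between $d$ and $\delta$? Must a horizon-independent mistake bound that is polylogarithmic in $1/\delta$ have a larger power of $d$ than the Name and Shame SOA?

One might expect such a trade-off. A single example can affect $d$ later decisions, and composition over these decisions costs a factor of $\sqrt d$. We show that the answer is no.

> **Theorem 1.** For every $\alpha>0$ there is a constant $C_\alpha$ with the following property. Let $\mathcal H$ have finite Littlestone dimension $d\ge1$, and let $0<\epsilon\le1$ and $0<\delta<1/10$. There is an $(\epsilon,\delta)$-jointly private online predictor such that, on every realisable stream of any length $T$, with probability one,
> $$M_T\le d^{1+\alpha}\left(\frac{\log(1/\delta)}{\epsilon}\right)^{C_\alpha}.$$

Here $M_T$ counts mistakes. Consequently, whenever $\epsilon^{-1}\log(1/\delta)=d^{o(1)}$, the optimal private mistake bound of *every* class of dimension $d$ is $d^{1+o(1)}$. Table 1 compares this with earlier results.

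| Result | Classes | Dimension | Dependence on $1/\delta$ | Dependence on $T$ |
|---|---|---|---|---|
| [DSS24] | all | $d$ | linear | none |
| [KMMNS23] | all | $\widetilde O(d^2)$ | polylog | polylog |
| [AFKT23] | finite | $\log^{3/2}\lvert\mathcal H\rvert\ge\Omega(d^{3/2})$ | polylog | polylog |
| [San26] | all | $2^{2^{O(d^2)}}$ | polylog | none |
| Theorem 1 | all | $d^{1+\alpha}$ | polylog | none |
| Theorem 2 | finite domain | $d\log\lvert\mathcal X\rvert$ | log | polylog |

*Table 1: Mistake bounds for jointly private online prediction.*

**Finite domains.** When an instance has a short description, a different argument gives a bound that is exactly linear in $d$, at the price of logarithmic factors in $T$.

> **Theorem 2.** Let $\mathcal H$ have Littlestone dimension $d\ge1$ on a finite domain $\mathcal X$. For $0<\epsilon\le1$, $0<\delta<1/10$ and $T\ge2$, there is an $(\epsilon,\delta)$-jointly private online predictor such that, on every fixed realisable stream of length $T$,
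> $$\mathbb E[M_T]=O\!\left(\frac d{\epsilon^2}\log(T|\mathcal X|)\,\log T\,\log\frac1\delta\right).$$

### 1.1 Problem setting and preliminaries

**Setting.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. Consider complete binary trees with instances at the internal nodes and the labels $0,1$ on the two edges leaving each such node. The Littlestone dimension is the largest depth of such a tree in which every root-to-leaf path agrees with some $h\in\mathcal H$.

A stream is a sequence $S=((x_t,y_t))_{t=1}^T$, fixed in advance. It is *realisable* if one $h\in\mathcal H$ agrees with all its examples. In round $t$, the predictor receives $x_t$, outputs a bit $\hat y_t$, and then receives $y_t$. We put $M_T=|\{t:\hat y_t\ne y_t\}|$.

Two laws $P,P'$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$, and the same holds with $P,P'$ exchanged.

**Definition 1 (Joint privacy).** Let $\hat Y_{-i}(S)$ be the sequence of predictions outside round $i$. A predictor is $(\epsilon,\delta)$-jointly private if $\hat Y_{-i}(S)$ and $\hat Y_{-i}(S')$ are $(\epsilon,\delta)$-close whenever $S,S'$ agree outside round $i$. The two streams need not be realisable.

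We identify a set of rounds with the multiset of its examples, and write $A+i$ for $A\cup\{i\}$. A set function $f$ has Möbius coefficients $\check f(A)=\sum_{R\subseteq A}(-1)^{|A\setminus R|}f(R)$, so that $f(R)=\sum_{A\subseteq R}\check f(A)$.

### 1.2 Technical ideas

**Averaging over all subsamples.** The Name and Shame SOA exposes the examples it keeps. We instead average a learner's prediction over all subsamples taken at rate $\gamma$. This gives $O(d/\gamma)$ mistakes. By Parseval's identity, the squared influences of all examples on one prediction sum to $O(\gamma)$. Hence few examples become influential, and we could afford to discard them.

The difficulty is that discarding is itself revealing. If a prediction depends on whether $a$ and $b$ are both in the subsample, then $b$ is influential only when $a$ is in the stream. Discarding $b$ because of $a$ changes other influences, and the effect can cascade.

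**Forbidding sets.** In this situation we keep both examples and only forbid them from appearing in the same subsample. We use a distribution under which a set $A$ lies in the subsample with probability $\gamma^{|A|}$, unless $A$ contains a forbidden set, in which case the probability is zero. Forbidding a set that contains $i$ then has no effect on the law of the subsample outside $i$, which stops the cascade.

We track the accumulated influence, or *load*, of every set of at most $D$ rounds, and forbid a set when its noisy load is large. Example $i$ affects the load of $B$ through the load of $B+i$, which is capped at a much smaller value. The recursion can stop at size $D$. Sets of size $D+1$ have total weight about $\gamma^{D+1}$ per mistake, which is negligible over $d/\gamma$ mistakes once $\gamma\ll d^{-1/D}$.

**Removing the horizon.** We measure time in mistakes, group the mistakes into batches of random length, and change the distribution gradually. A mistake in the hidden round is then masked by changing one batch length.

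### 1.3 Related work

Kaplan et al. [KMMNS23] introduced private online prediction and asked in general terms for its optimal mistake bound. Their quadratic bound comes from an efficient reduction and satisfies a stronger, adaptive notion of privacy. Horizon-independent bounds polylogarithmic in $1/\delta$ were proved for point functions in [CLNSS24] and for all Littlestone classes in [San26]. Those papers hide a change of predictor by making it visible only on informative rounds, and our gradual changes follow this idea.

A private online learner, which releases hypotheses, is also a jointly private predictor. This gives a bound of order $d^{9.5}$ for general classes [Lyu26] and $\log^{3/2}|\mathcal H|$ for finite ones [AFKT23, LY26]. For batch learning, Moran and Yan [MY26] obtained sample complexity $O(d\log d)$. Our notion of consistency is their $(d+1)$-local realisability, applied to samples.

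Several of our tools come from earlier work.

- Averaging over subsamples is used for private prediction in [DF18], and its stability for an average example is the subject of [SBW24]. Weights exponential in the Littlestone dimension go back to [AL99].
- Retiring an example whose privacy budget is spent appears in [KMS21, FZ21]. There, an example's charge depends only on that example and on earlier outputs. Our charges depend on the whole stream.
- Our subsample distribution is the hypergraph form of Shearer's measure [She85, SS05]. Its existence follows from the zero-free region in [GMPST24], and we include a short proof.
- We use the binary tree counter [DNPR10, CSS11], and we charge privacy loss only on mistakes, as in target charging [CL23].
- The proof of Theorem 2 combines defensive forecasting [VTS05] with the principle behind agreement protocols [Aar05, CGGR25].

## 2 A private predictor with almost linear mistakes

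**Theorem 3.** Let $\mathcal H,d,\epsilon,\delta$ be as in Theorem 1, and let $D\ge1$ be an integer. Put $\ell=\lceil C4^D\epsilon^{-1}\log(d/\delta)\rceil$ for a sufficiently large absolute constant $C$. There is an $(\epsilon,\delta)$-jointly private predictor such that, on every realisable stream and for every value of its randomness,
$$M_T\le 64\,\ell^{\,40\cdot2^D}d^{1+1/D}.$$

Theorem 1 follows by taking $D=\lceil2/\alpha\rceil$. The powers of $\log d$ are absorbed by $d^{\alpha/2}$, and constant factors are absorbed by $C_\alpha$ because $\log(1/\delta)>2$.

*Proof.* The proof has four steps, and its lemmas are proved in Section 5. We use the parameters
$$W=\ell^5,\qquad k_s=\ell^{5(2^D-2^s+2)}\quad(1\le s\le D),\qquad K=k_1=\ell^{5\cdot 2^D},\qquad\rho=K^2,$$
$$m_0=\lceil(100d/\delta)^2\rceil,\qquad m=(d+1)m_0,\qquad\gamma=K^{-8}d^{-1/D},\qquad\gamma_*=K^{-8}m^{-1/D},$$
$$L=\lceil64d/\gamma\rceil,\qquad n_*=128Km/\gamma_*.$$
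Here $W$ is the scale of the batch lengths, $k_s$ is the load threshold for sets of size $s$, and $\gamma$ is the sampling rate. The smaller rate $\gamma_*$ is used only on non-realisable streams. For large $C$,
$$k_s\ge\ell^{10},\qquad \frac{Kk_{s+1}}{k_s^2}=\ell^{-10},\qquad\ell\ge1000\cdot2^D,\qquad n_*\le e^{\ell/100}.\tag{1}$$
The last inequality uses $n_*\le128K^9m^2$ and $2^D\le\sqrt{\ell/C}$.

**Step 1: a base predictor that tolerates deletions.** Call a collection of examples *consistent* if every subcollection of at most $d+1$ examples is realisable. Call a stream *tame* if it can be made consistent by deleting at most $m$ examples.

**Lemma 1.** There are a potential $\Psi(R)$ and a prediction rule $f(R,x)\in\{0,1\}$, defined for all finite multisets $R$ of examples, such that:

1. $\Psi(\varnothing)=2d$, and $0\le\Psi(R)-\Psi(R+z)\le1$ for every example $z$.
2. If $f(R,x)\ne y$, then $\Psi(R)-\Psi(R+(x,y))\ge1/4$.
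3. If deleting $r$ examples makes $R$ consistent, then $\Psi(R)\ge-r$.

For a set of rounds $R$, write $f_t(R)=f(R\cap[t-1],x_t)$.

**Step 2: subsamples that avoid forbidden sets.** Let $R$ be a random set with law $\nu$. The *coefficients* of a set function $f$ under $\nu$ are
$$c(A)=\sum_{A'\supseteq A}\mathbb P_\nu[A'\subseteq R]\,\check f(A').$$
They are linear in $\nu$, and $c(\varnothing)=\mathbb E_\nu f$. Replacing $R$ by $R\setminus\{i\}$ changes the coefficient of a set $A\not\ni i$ to
$$c(A)-c(A+i).\tag{2}$$

Given a family $\mathcal F$ of *forbidden* sets, call $A$ *allowed* if it contains no member of $\mathcal F$.

**Lemma 2.** Let $\mathcal F$ be a family of nonempty subsets of a finite set $V$, with each element in at most $K$ members. For $0<p\le1/(20K)$, there is a distribution $\mu_{\mathcal F,p}$ on subsets $R\subseteq V$ such that
$$\mathbb P[A\subseteq R]=p^{|A|}\,\mathbf 1\{A\text{ is allowed}\}.$$
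It has the following properties.

1. The coefficients of every $f:2^V\to[0,1]$ satisfy $\sum_A(20Kp)^{-|A|}c(A)^2\le1$.
2. Suppose adding one element changes $\psi$ by at most one, and $\mathcal F'\subseteq\mathcal F$. Then the means of $\psi$ under $\mu_{\mathcal F,p}$ and $\mu_{\mathcal F',p}$ differ by at most $p|\mathcal F\setminus\mathcal F'|$.
3. An element in no forbidden set belongs to $R$ with probability $p$, independently of the rest of $R$.

**Step 3: the core predictor.** Batch $j$ consists of $\theta_j$ consecutive mistakes. The lengths $\theta_j\in\{W,\dots,3W\}$ are independent, with $\mathbb P[\theta_j=s]\propto e^{-\epsilon|s-2W|/4}$.

After batch $j$, the predictor computes a family $\mathcal F_j$ of forbidden sets, starting from $\mathcal F_{-1}=\mathcal F_0=\varnothing$. Put $\mu_j=\mu_{\mathcal F_j,p_j}$, where $p_j=\gamma$ for $j\le L$ and $p_j=\gamma_*$ for $j>L$.

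Suppose that $j$ batches are complete before round $t$, and that a fraction $u\in[0,1)$ of batch $j+1$ has passed. The *clock* and the distribution in round $t$ are
$$\tau_t=j+u,\qquad\nu_t=(1-u)\mu_{j-1}+u\mu_j.$$
A set of rounds $B$ is *monitored* if $1\le|B|\le D$.

> **Algorithm 1: the core predictor in round $t$.**
>
> 1. Receive $x_t$. Let $c_t$ be the coefficients of $f_t$ under $\nu_t$, and let $q_t=c_t(\varnothing)$ be the *score*.
> 2. Predict $0$ if $q_t\le1/4$ and $1$ if $q_t\ge3/4$. Otherwise predict $1$ with log-odds $\ell(q_t-1/2)$.
> 3. Receive $y_t$. After a mistake, give each monitored $B$ the load
> $$\lambda_t(B)=\sum_{A\supseteq B,\ |A|\le D}\rho^{|A|}c_t(A)^2.$$
> 4. If the mistake completes batch $j$, form
> $$\widetilde N(I,B)=N(I,B)+\ell^{-2}k_{|B|}\,\xi_{I,B}$$
> for each monitored $B$ and each dyadic interval $I$ of batch numbers ending at $j$. Here $N(I,B)$ is the load of $B$ in these batches, and $\xi_{I,B}$ is an independent standard Gaussian conditioned on $[-\ell,\ell]$. Obtain $\mathcal F_j$ from $\mathcal F_{j-1}$ by adding each $B$ whose noisy loads, summed over the binary decomposition of $\{1,\dots,j\}$, reach $2k_{|B|}$.

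After $2^\ell-1$ batches, the core predictor stops updating and always predicts $0$. Write $N(B)$ for the total load of $B$, and put $\|c\|^2=\sum_A\rho^{|A|}c(A)^2$. The next two lemmas hold for every value of the randomness.

**Lemma 3.** On every stream, forbidden sets contain only past rounds, and each round lies in at most $K$ of them. After $n$ mistakes, at most $n/32$ sets are forbidden. Moreover, $\|c_t\|\le1$ and $N(B)\le4k_{|B|}$.

In particular, the distributions $\mu_j$ exist. The algorithm does not need to know $T$, since the noise for a set can be drawn once all its rounds have arrived.

**Lemma 4.** On a realisable stream, Algorithm 1 makes at most $64d/\gamma$ mistakes. On a tame stream, at most $n_*$ rounds have $|q_t-y_t|\ge1/8$, and
$$\sum_{t:\,\hat y_t\ne y_t}\ \sum_{|A|=D+1}\rho^{|A|}c_t(A)^2\le1.\tag{3}$$

**Lemma 5.** Let $S$ be tame and let $i$ be a round. For Algorithm 1, $\hat Y_{-i}(S)$ is $(\epsilon/2,\delta/8)$-close to the prediction sequence on the stream with round $i$ deleted.

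**Step 4: streams that are not tame.** The final predictor runs Algorithm 1 and independently retains each example with probability $\delta/8$. Once the retained examples are not realisable, it predicts $0$ in all later rounds. This never happens on a realisable stream, so Lemma 4 gives the stated mistake bound.

We claim that the prefix processed by Algorithm 1 is tame with probability at least $1-\delta/8$. We may assume that the whole stream is not tame. Call a non-realisable set of at most $d+1$ examples a *violation*. Deleting a maximal family of disjoint violations leaves a consistent stream. Hence there is a first round at which the prefix contains $m_0$ disjoint violations. This prefix cannot contain $m_0+1$ of them, so it is tame.

Every $h\in\mathcal H$ errs on at least $m_0$ of the at most $m$ examples in these violations. Since the VC dimension is at most $d$, Sauer's lemma bounds the probability that the retained examples are still realisable by
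$$(m+1)^de^{-\delta m_0/8}\le\delta/8.$$
This proves the claim.

Now let $S,S'$ differ in round $i$, and use the same retention coins for both. Except with probability $3\delta/8$, round $i$ is not retained and both processed prefixes are tame. Given such coins, the prefixes have the same length. If they end before round $i$, they are identical. Otherwise, two applications of Lemma 5 show that the predictions outside $i$ are $(\epsilon,3\delta/8)$-close. Averaging over the coins proves $(\epsilon,\delta)$-joint privacy. ∎

## 3 A linear bound for finite domains

*Proof of Theorem 2.* We construct deterministic forecasts that nearly agree on neighbouring streams, and then average them over subsamples.

**Step 1: forecasts that agree.** Let $U=(\mathcal X\times\{0,1\})\cup\{\bot\}$, where $\bot$ is a blank example. Every prefix $P\in U^{t-1}$ has a *base account* and one account for each $(i,z)\in[T]\times U$. At the empty prefix, the base account has balance $1$ and every other account has balance $1/(T|U|)$. The base account is always active, and account $(i,z)$ is active when $i<t$.

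Given an instance $x$, we define forecasts $q(P,x)\in[0,1]$ for all $P\in U^{t-1}$ simultaneously. The base account advises the prediction of SOA trained on $P$, or $0$ if $P$ is not realisable. Account $(i,z)$ advises $q(P',x)$, where $P'$ is $P$ with entry $i$ replaced by $z$. We require $q(P,x)$ to be the average advice of the active accounts, weighted by balance. The base balances are positive and $U^{t-1}$ is finite, so these equations define a contraction in the maximum norm and have a unique solution.

Appending $\bot$ leaves the balances unchanged. Appending $(x,y)$ multiplies the balance of an active account with advice $a$ by
$$1+\tfrac12(y-q)(a-q),\qquad q=q(P,x).$$
All balances stay positive. Their sum stays equal to $2$ by the definition of $q$.

The base balance is multiplied by at least $e^{(y-q)^2/3}$ when SOA is right, and by at least $7/8$ when it is wrong. Summing over the non-blank rounds of a realisable stream gives
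$$\sum_t(y_t-q_t)^2\le d+3\log2+3d\log(8/7)\le4d.\tag{4}$$

Let two streams differ only in round $i$, where they contain $z$ and $z'$. Consider account $(i,z')$ of the first and account $(i,z)$ of the second. In a later non-blank round with forecasts $q,q'$, the product of these balances is multiplied by
$$1+\tfrac12(q-q')^2-\tfrac14(y-q)(y-q')(q-q')^2\ge1+\tfrac14(q-q')^2\ge e^{(q-q')^2/5}.$$
The product starts at $(T|U|)^{-2}$ and never exceeds $4$. Therefore, summing over non-blank rounds,
$$\sum_{t>i}(q_t-q'_t)^2\le Q:=10\log(2T|U|).\tag{5}$$

**Step 2: averaging and noise.** Form $\widetilde S$ by keeping each example of $S$ independently with probability $p$ and blanking the others. Put $\bar q_t=\mathbb E\,q(\widetilde S_{1:t-1},x_t)$.

Round $t$ is kept independently of the past. A sum over all rounds therefore has $1/p$ times the expectation of the sum over kept rounds. Also, the streams $\widetilde S$ formed from two neighbours differ only if round $i$ is kept. Jensen's inequality, (4) and (5) give
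$$\sum_t(y_t-\bar q_t)^2\le\frac{4d}p,\qquad\sum_{t\ne i}(\bar q_t-\bar q'_t)^2\le p^2\cdot\frac Qp=pQ.$$
The first bound holds on realisable streams and the second on all neighbouring pairs.

Predict $\mathbf 1\{\bar q_t+g_t>1/2\}$, where the $g_t$ are independent centred Gaussians of variance $1/(32\log T)$. The Gaussian mechanism is $(\epsilon,\delta)$-private when its variance is at least a large constant times $\epsilon^{-2}\log(1/\delta)$ times the squared $\ell_2$ sensitivity [DR14, Theorem A.1]. So the predictor is jointly private for $p=c\epsilon^2/(Q\log T\log(1/\delta))$, with a small absolute constant $c$.

A mistake requires $|g_t|\ge1/4$, which has probability at most $2/T$, or $|y_t-\bar q_t|\ge1/4$. Hence $\mathbb E[M_T]\le2+64d/p$. ∎

## 4 Open problems and discussion

Theorem 1 determines the exponent of $d$ but leaves the lower-order factor open. When $\epsilon^{-1}\log(1/\delta)$ is polylogarithmic in $d$, taking $D=\lfloor\frac12\log_2\log d\rfloor$ gives $d^{1+O(1/\log\log d)}$ mistakes. The loss comes from the thresholds in (1), which force $K$ to be doubly exponential in $D$. For the same reason, the bound of [San26] is better in $\epsilon$ and $\delta$ when $d$ is fixed. We do not know whether $d\cdot\mathrm{poly}(\epsilon^{-1}\log(d/\delta))$ is achievable on every domain.

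Both predictors are computationally inefficient. The mistake bound of Theorem 3 holds for every value of the randomness, so it also applies to adaptively chosen streams. We have proved privacy only for streams fixed in advance, and we have not considered the agnostic setting.

## 5 Proof of the almost linear bound

### 5.1 The base predictor

*Proof of Lemma 1.* For consistent $R$, let $\dim R$ be the largest depth of a complete instance-labelled tree such that $R$ stays consistent after adding the examples on any root-to-leaf path. Such a tree of depth $d+1$ would have all its paths realised by $\mathcal H$. Thus $0\le\dim R\le d$, and $\dim\varnothing=d$.

Put $\omega(R)=4^{\dim R}$ if $R$ is consistent and $\omega(R)=0$ otherwise. Adding an example cannot increase $\omega$. At most one of $R+(x,0)$ and $R+(x,1)$ is consistent with the same dimension as $R$, since otherwise their trees could be joined at a root $x$. Hence
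$$\omega(R+(x,0))+\omega(R+(x,1))\le\tfrac54\omega(R).$$

Let $Z(R)=\mathbb E\,\omega(R')$, where $R'$ keeps each example of $R$ independently with probability $1/2$. Set $\Psi=\log_2Z$. We have
$$Z(R+z)=\tfrac12Z(R)+\tfrac12\mathbb E\,\omega(R'+z)\in[Z(R)/2,\,Z(R)],$$
which proves part 1.

The same identity gives $Z(R+(x,0))+Z(R+(x,1))\le\frac{13}8Z(R)$. Let $f(R,x)$ be the label with the larger value, taking $0$ in a tie. The other label decreases $\Psi$ by at least $\log_2(16/13)>1/4$, which proves part 2.

For part 3, $R'$ avoids the $r$ deleted examples with probability $2^{-r}$, and then $\omega(R')\ge1$. ∎

### 5.2 Subsamples that avoid forbidden sets

*Proof of Lemma 2.* We allow a rate $w_v\in[0,1/(10K)]$ for each element and write $w^A=\prod_{v\in A}w_v$. For the induction, families may have repeated or empty members. Put
$$\Xi(\mathcal F)=\sum_{A\text{ allowed}}(-1)^{|A|}w^A.$$
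Let $\mathcal F/B$ be the family $\{F\setminus B:F\in\mathcal F\}$ on $V\setminus B$. It allows $A$ exactly when $\mathcal F$ allows $A\cup B$, and each element still lies in at most $K$ members.

We show by induction on $|V|$ that $\Xi(\mathcal F)\ge0$ and that $\Xi(\mathcal F/v)\le2\Xi(\mathcal F)$ for every $v$. The case $V=\varnothing$ is immediate. Otherwise, let $\mathcal F^-$ consist of the members avoiding $v$, viewed on $V\setminus\{v\}$. Then
$$\Xi(\mathcal F)=\Xi(\mathcal F^-)-w_v\Xi(\mathcal F/v).$$
The family $\mathcal F/v$ arises from $\mathcal F^-$ by adding at most $K$ sets. Adding the empty set makes $\Xi$ zero. By induction, adding a nonempty $B$ to an intermediate family $\mathcal G$ changes $\Xi$ by at most
$$w^B\,\Xi(\mathcal G/B)\le(5K)^{-|B|}\,\Xi(\mathcal G)\le\Xi(\mathcal G)/(5K).$$
Thus $\Xi(\mathcal F/v)\le e^{1/5}\Xi(\mathcal F^-)$, and
$$\Xi(\mathcal F)\ge(e^{-1/5}-\tfrac1{10})\,\Xi(\mathcal F/v)\ge\tfrac12\Xi(\mathcal F/v)\ge0.$$

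Give each $R$ the nonnegative mass
$$w^R\,\Xi(\mathcal F/R)=\sum_{A\supseteq R,\ A\text{ allowed}}(-1)^{|A\setminus R|}w^A.$$
By Möbius inversion, the supersets of $A$ have total mass $w^A\mathbf 1\{A\text{ is allowed}\}$. The empty set is allowed, so this is a probability distribution. Inclusion probabilities determine the distribution, which also proves part 3.

For part 1, let $F(w)\in[0,1]$ be the mean of $f$ at rates $w$. Expanding around the constant rate $p$ gives
$$F(w)=\sum_{A\text{ allowed}}w^A\check f(A)=\sum_Ac(A)\prod_{v\in A}\Big(\frac{w_v}p-1\Big).$$
Choose the $w_v\in\{0,1/(10K)\}$ independently with mean $p$. The factors $w_v/p-1$ have mean zero and variance $\Gamma=1/(10Kp)-1\ge1/(20Kp)$. Therefore $\sum_A\Gamma^{|A|}c(A)^2=\mathbb E\,F(w)^2\le1$.

For part 2, it suffices to add one set $B$ to a family $\mathcal G$ that allows $B$. The mean of $\psi$ decreases by
$$\sum_{A\supseteq B,\ A\text{ allowed by }\mathcal G}p^{|A|}\check\psi(A)=p^{|B|}\,\mathbb E_{R\sim\mu_{\mathcal G/B,p}}\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\psi(R\cup B').$$
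Pairing terms that differ in one element bounds the inner sum by $2^{|B|-1}$ in absolute value. The change is therefore at most $p(2p)^{|B|-1}\le p$. ∎

### 5.3 Loads and mistakes

*Proof of Lemma 3.* We use induction over the rounds. While each round lies in at most $K$ forbidden sets, Lemma 2 applies. Since $\rho\le1/(20Kp_j)$, its first part and convexity give $\|c_t\|\le1$. Thus
$$\lambda_t(B)\le1,\qquad\sum_B\lambda_t(B)\le2^D.\tag{6}$$

The sum tested after batch $j$ has at most $\ell$ terms, so its noise is at most $k_{|B|}$ in absolute value. A forbidden set therefore has load at least $k_{|B|}\ge\ell^{10}$. It contains only past rounds, because all other sets have load zero. By (6), at most $2^Dn/\ell^{10}\le n/32$ sets are forbidden after $n$ mistakes.

A set outside $\mathcal F_{j-1}$ has load below $3k_{|B|}$ after batch $j-1$. If it enters $\mathcal F_j$, it receives no load from batch $j+2$ onwards, because then $c_t(A)=0$ for all $A\supseteq B$. Each batch adds at most $3W$ to its load. Hence $N(B)\le3k_{|B|}+6W\le4k_{|B|}$. Finally, for each round $a$,
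$$\sum_{B\ni a}N(B)\le2^DN(\{a\})\le2^{D+2}K.\tag{7}$$
So $a$ lies in at most $2^{D+2}K/\ell^{10}\le K$ forbidden sets, which completes the induction. ∎

*Proof of Lemma 4.* Put $G_t=|q_t-y_t|=\mathbb P_{\nu_t}[f_t(R)\ne y_t]$ and $\Psi_t(R)=\Psi(R\cap[t])$. A mistake requires $G_t>1/4$.

When round $t$ is predicted, it lies in no forbidden set. Lemmas 1(2) and 2(3) give $\mathbb E_{\nu_t}[\Psi_{t-1}-\Psi_t]\ge pG_t/4$, where $p$ is the smallest rate used. If deleting $r$ examples makes the stream consistent, then summing up to any round $t_1$ gives
$$\frac p4\sum_{t\le t_1}G_t\le2d+r+\sum_{t<t_1}\big|\mathbb E_{\nu_{t+1}}\Psi_t-\mathbb E_{\nu_t}\Psi_t\big|.\tag{8}$$
As the clock moves from $j$ to $j+1$, the distribution moves linearly from $\mu_{j-1}$ to $\mu_j$. By Lemma 2(2), this contributes at most $p_j|\mathcal F_j\setminus\mathcal F_{j-1}|$ to the last sum. The exception is $j=L+1$, where the rate changes. That passage contributes at most $2d+r$, because $-r\le\Psi_t\le2d$.

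Suppose the stream is realisable, and let $t_1$ be the round of the $n$-th mistake, where $n\le L+1$. Only the rate $\gamma$ has been used. Lemma 3 and (8) give $\gamma n/16\le2d+\gamma n/32$, so $n\le64d/\gamma\le L$. In particular, there is no $(L+1)$-st mistake.

Suppose the stream is tame, and write $G=\sum_tG_t$. There are at most $4G$ mistakes, and $|\mathcal F_L|\le3WL/32$. Therefore
$$\frac{\gamma_*G}4\le2(2d+m)+\frac{3WL\gamma}{32}+\frac{\gamma_*G}8\le2Km+\frac{\gamma_*G}8.$$
So $G\le n_*/8$, which bounds the number of rounds with $G_t\ge1/8$ by $n_*$. By (1), the limit of $2^\ell-1$ batches is never reached.

By Lemma 2(1) and convexity, one mistake contributes at most $(20K^3p)^{D+1}$ to (3), where $p$ is now the largest rate in use. The rate $\gamma$ is in use for at most $3W(L+2)\le128Kd/\gamma$ mistakes. There are at most $128Km/\gamma_*$ other mistakes. For both $(p,a)=(\gamma,d)$ and $(p,a)=(\gamma_*,m)$,
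$$\frac{128Ka}p(20K^3p)^{D+1}=2560K^4(20K^{-5})^D\le\frac12.$$
This proves (3). ∎

### 5.4 Privacy on tame streams

We use a standard moment argument, in a form that lets the charge for a step depend on its outcome. Let $g,g'$ be densities. Say that the pair has *defect* $\beta$ and *charge* $v(\cdot)\ge0$ if there is a function $0\le\bar g\le g$, vanishing wherever $g'$ vanishes, such that
$$\int\bar g\ge1-\beta,\qquad\int\bar g\,(\bar g/g')^\ell e^{-v}\le1.$$

**Lemma 6.** Let $P,P'$ be laws of a finite sequence. Suppose that, along every path possible under both laws, the successive pairs of conditional densities have total defect at most $\beta$ and total charge at most $1$. Then every event $E$ satisfies
$$P(E)\le e^{\epsilon/4}P'(E)+\beta+e^{1-\ell\epsilon/4}.$$

*Proof.* Let $\bar P\le P$ be the measure obtained by multiplying the functions $\bar g$. Its mass is at least $1-\beta$. Integrating one coordinate at a time gives $\int(d\bar P/dP')^\ell\,d\bar P\le e$. By Markov's inequality, the set where $d\bar P/dP'>e^{\epsilon/4}$ has $\bar P$-mass at most $e^{1-\ell\epsilon/4}$. ∎

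**Lemma 7.** The following hold with the two densities in either order.

1. Two translates of the law of $\xi_{I,B}$ at distance $\Delta\le1$ have defect $\Delta e^{-\ell}$ and charge $\ell^2\Delta^2$.
2. Two predictions with scores at distance $\Delta\le\ell^{-3}$ have charge $3\ell^4\Delta^2$ on a mistake and zero otherwise. The defect is $e^{-\ell/8}$ if both scores lie in $[1/8,7/8]$, and zero otherwise.

*Proof.* For part 1, restrict $g$ to the common support. This removes an interval of length $\Delta$ on which $g\le e^{-\ell}$. The standard Gaussian density $\varphi$ satisfies
$$\varphi(x)^{1+\ell}\varphi(x-\Delta)^{-\ell}=e^{\ell(\ell+1)\Delta^2/2}\varphi(x+\ell\Delta).$$
An interval of length at most $2\ell$ has Gaussian mass at most that of $[-\ell,\ell]$, which is the normalising constant. This gives the charge.

For part 2, first suppose that both scores lie in $(1/4,3/4)$, and take $\bar g=g$. Let $X$ indicate a mistake, with mean $\pi$ under $g$. Then $g'=ge^{-\kappa X}/\mathbb E_g e^{-\kappa X}$, where $|\kappa|=\ell\Delta$. Put $s=\ell\kappa$, so that $|s|\le1/4$. The required integral is
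$$\mathbb E_g\big[e^{(s-3s^2)X}\big]\big(\mathbb E_g e^{-\kappa X}\big)^\ell\le\exp\Big(\pi\big[e^{s-3s^2}-1+\ell(e^{-\kappa}-1)\big]\Big)\le1.$$
The last step uses $e^{s-3s^2}\le1+s-s^2$ and $\ell(e^{-\kappa}-1)\le-s+s^2$.

Otherwise, one of the two predictions is some label $b$ with certainty. The other is $b$ with probability at least $1-e^{-\ell/8}$, and with certainty unless both scores lie in $[1/8,7/8]$. Let $\bar g$ put mass $\min\{g(b),g'(b)\}$ on $b$. No charge is needed. ∎

*Proof of Lemma 5.* Call the run on $S$ the *full run*, and the run without round $i$ the *reduced run*. We keep the original round numbers and mark quantities of the reduced run with a prime. Throughout, $B$ ranges over monitored subsets of $[T]\setminus\{i\}$.

**Aligning the runs.** Couple the runs so that they coincide before round $i$. Condition on this common past, on the prediction in round $i$, and on the noise for all sets containing $i$. Let $\chi\in\{0,1\}$ indicate a mistake in round $i$, and let $J$ be the batch in progress in that round.

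All of this is independent of $\theta_{J+1}$. We compare the runs for fixed batch lengths that agree except for $\theta'_{J+1}=\theta_{J+1}-\chi$. Averaging over the lengths at the end costs a factor $e^{\epsilon/4}$, plus an additive $e^{-\epsilon W/4}\le\delta/32$ for an endpoint of their range.

Suppose the two runs make the same predictions after round $i$. If $\chi=0$, their clocks agree. If $\chi=1$, the full run completes batch $J$ one mistake earlier, and both runs complete every later batch together. The clocks differ by $1/\theta_J$ during batch $J$ of the reduced run. After $r$ mistakes of its next batch, they differ by
$$\frac{r+1}{\theta'_{J+1}+1}-\frac r{\theta'_{J+1}}\in[0,1/W].$$
Thus $|\tau_t-\tau'_t|\le1/W$, and the clocks differ on at most $6W$ mistakes. At most one mistake after round $i$ belongs to different batches in the two runs.

Define the *transcript* to consist of the predictions after round $i$ and the values $\widetilde N(I,B)$ for intervals ending at batch $J$ or later. These values are listed when the reduced run completes the corresponding batch. The full run can draw them at the same moment, since it gives $\mu_J$ weight zero until the first mistake of batch $J+1$ has occurred.

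Fix a transcript prefix possible in both runs. Lemmas 3 and 4 apply to each run, and the runs forbid the same sets avoiding $i$. Their distributions $\mu_j$ therefore give the same inclusion probability to every set avoiding $i$. By (2), the numbers
$$\bar c_t(A)=c_t(A)-c_t(A+i)\qquad(i\notin A)$$
are the coefficients that the reduced run would have at clock $\tau_t$. Its coefficients are piecewise linear in the clock and have norm at most one. Consequently,
$$\|\bar c_t\|\le1,\qquad\|\bar c_t-c'_t\|\le2|\tau_t-\tau'_t|,\qquad|q_t-q'_t|\le|c_t(\{i\})|+|\tau_t-\tau'_t|.\tag{9}$$

**The predictions.** Since $\|c_t\|\le1$, we have $|q_t-q'_t|\le1/K+1/W\le\ell^{-3}$. Summing over the mistakes after round $i$ gives
$$\sum_t(q_t-q'_t)^2\le\frac{2N(\{i\})}\rho+\frac{12}W\le\frac8K+\frac{12}W\le20\ell^{-5}.$$
By Lemmas 7(2) and 4, the predictions have total charge at most $60/\ell$ and total defect at most $n_*e^{-\ell/8}$.

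**The noisy loads.** Let $\Lambda_B=\sum_j|N(\{j\},B)-N'(\{j\},B)|$, summed over the batches completed in both runs. Put
$$r_B=\sum_t\ \sum_{A\supseteq B,\ i\notin A,\ |A|\le D}\rho^{|A|}c_t(A+i)^2,$$
where $t$ ranges over the mistakes after round $i$. Sets $A+i$ of size at most $D$ are counted in $N(\{i\})$, and those of size $D+1$ are counted in (3). Hence
$$\sum_Br_B\le\frac{2^D(4K+1)}\rho\le1.$$

There are three contributions to $\Lambda_B$.

1. Terms indexed by sets containing $i$ appear only in the full run. They contribute at most $N(B+i)$, which we take to be zero when $|B|=D$.
2. In the other terms, replacing $c_t$ by $\bar c_t$ contributes at most $2\sqrt{N(B)r_B}+r_B\le5\sqrt{k_{|B|}r_B}$, by Cauchy–Schwarz.
3. The remainder $e_B$ comes from the load in round $i$, from the mistake that changes batches, and from replacing $\bar c_t$ by $c'_t$.

For the third contribution, (9) gives $\sum_A\rho^{|A|}|\bar c_t(A)^2-c'_t(A)^2|\le4/W$, and this sum is nonzero on at most $6W$ mistakes. Together with (6), this yields
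$$\sum_Be_B\le3\cdot2^D+6W\cdot2^D\cdot\frac4W\le\ell.$$
For the first contribution, Lemma 3, (1) and (7) give
$$\sum_B\frac{N(B+i)^2}{k_{|B|}^2}\le\sum_{|B|<D}\frac{4k_{|B|+1}}{k_{|B|}^2}N(B+i)=\frac{4\ell^{-10}}K\sum_BN(B+i)\le2^{D+4}\ell^{-10}.$$
Combining the three contributions,
$$\sum_B\frac{\Lambda_B^2}{k_{|B|}^2}\le3\big(2^{D+4}\ell^{-10}+25\ell^{-10}+\ell^{-18}\big)\le\ell^{-9}.$$

Let $\Delta_{I,B}=\ell^2|N(I,B)-N'(I,B)|/k_{|B|}$ be the shift measured in units of the noise. There are at most $\ell$ dyadic lengths, and intervals of one length are disjoint. Thus
$$\sum_{I,B}\Delta_{I,B}^2\le\ell^5\cdot\ell^{-9}=\ell^{-4}.$$
Each run has total load at most $2^Dn_*$, so also $\sum_{I,B}\Delta_{I,B}\le2^{D+1}\ell n_*$. By Lemma 7(1), the noisy loads have total charge at most $\ell^{-2}$ and total defect at most $2^{D+1}\ell n_*e^{-\ell}$.

**Combining the bounds.** The total charge is at most $1$. By (1), the total defect is at most $e^{-\ell/10}\le\delta/64$. Also $e^{1-\ell\epsilon/4}\le\delta/64$. Applying Lemma 6 in both directions shows that the transcripts are $(\epsilon/4,\delta/32)$-close. Averaging over the batch lengths and the remaining conditioning gives $(\epsilon/2,\delta/8)$-closeness of the predictions. ∎
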